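# The Worst Case of Generalized Benders Decomposition in Variable Factor Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. M. Geoffrion proved by a compactness argument that generalized Benders decomposition reaches any tolerance $\epsilon>0$ in finitely many iterations. On random variable factor programs with linear yields, he observed that very few iterations were needed. This paper determines the worst case when the number $m$ of factors is given and the number of complicating variables is free to grow.

If the optimal multipliers lie in $[0,\Gamma]^m$ and the cuts are $B$-Lipschitz functions of the multiplier there, in the maximum norm, then the greatest possible number of iterations is exactly $\lceil \Gamma B/\epsilon\rceil^m$. It is attained by a variable factor program with piecewise-linear concave yields, on which the procedure visits every point of a grid of multipliers. For strongly concave yields and fixed $m$, the sharp order is $\epsilon^{-m/2}$. For linear yields, bounded application rates, normalized data, at most $n$ activities, and fixed $m$, it is $\min\{n,1/\epsilon\}^m$. One program with linear yields and only $3m$ activities takes $2^{m+1}-1$ iterations. The examples use a prescribed starting point, but the master solutions and multiplier vectors that produce their cuts are all unique.

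## 1. Introduction

We are concerned with the effort needed to solve

$$\underset{x,y}{\text{maximize}}\ f(x,y)\quad\text{subject to}\quad G(x,y)\ge 0,\quad x\in X,\quad y\in Y \tag{1}$$

by Geoffrion's generalization (Ref. 1) of the method of Benders (Ref. 2). Here $G$ has $m$ components. Write $v(y)$ for the optimal value of the subproblem obtained by fixing $y$, write $v^*$ for the optimal value of (1), and put

$$L^*(y;u)=\sup_{x\in X}\{f(x,y)+u\cdot G(x,y)\},\qquad u\ge0 .$$

Each $u$ gives a function $L^*(\cdot\,;u)\ge v$, called a *cut*. The procedure maximizes the least of the cuts found so far, solves the subproblem at the maximizer, and adds the cut belonging to an optimal multiplier vector.

The application worked out in Ref. 1 is Wilson's *variable factor program* (Ref. 3):

$$\underset{x,y}{\text{maximize}}\ \sum_{i=1}^n y_if_i(x^i)\quad\text{subject to}\quad \sum_{i=1}^n y_ix^i\le c,\quad x^i\in[0,\xi]^m,\quad y\in Y. \tag{2}$$

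Activity $i$ is run at level $y_i$ and receives $m$ factors at the rates $x^i$. Its yield $f_i$ is continuous and concave, the supply vector $c$ is positive, and $Y$ is a polytope in the nonnegative orthant. The bound $\xi$ provides the compactness required by the convergence theorem of Ref. 1.

Geoffrion's experiments had linear yields, $m\le8$, and $n\le18$. No run took more than 13 iterations, and he remarked on how little the count depended on problem size. This raises the question of how far his convergence theorem, which gives no rate, can be improved. There is reason for optimism. In (2), $L^*$ is affine in $y$ and convex in $u$, and $u$ has only $m$ components however many activities there are. One might therefore expect the procedure to do much better than a search over a grid of multipliers.

We show that in the worst case it does no better, even by one iteration. Table 1 lists the results. Each lower bound is obtained from a prescribed starting point, with one resource constraint defining $Y$, and with no ties to be broken.

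**Table 1.** Worst-case number of iterations for (2).

| Assumptions | Lower bound | Upper bound |
|---|---|---|
| Multipliers in $[0,\Gamma]^m$; $L^*(y;\cdot)$ is $B$-Lipschitz there in the maximum norm | $\lceil \Gamma B/\epsilon\rceil^m$ | $\lceil \Gamma B/\epsilon\rceil^m$ |
| Multipliers in $[0,\Gamma]^m$; $\sigma$-strongly concave yields; $\sum y_i\le1$ | $\lfloor \Gamma/(4\sqrt{\sigma\epsilon})\rfloor^m$ | $(1+\lceil\Gamma\sqrt{m/(2\sigma\epsilon)}\rceil)^m$ |
| Linear yields; at most $n$ activities; data normalized as in Section 4.3 | $\lfloor\min\{n/(2m),1/(13m\epsilon)\}\rfloor^m$ | $\min\{2n+1,\lceil m/\epsilon\rceil\}^m$ |

The upper bounds rest on familiar arguments. The procedure is a case of the discretization method of Blankenship and Falk (Ref. 4). Mutapcic and Boyd (Ref. 5) bound the iterations of that method by packing the space of decision variables. Turan, Jäschke, and Kannan (Ref. 6, Theorem 6) cover the index set of the constraints instead, for a related method, and we apply their argument to the multipliers. Counting the pieces of a polyhedral subproblem is also standard; see Birge and Louveaux (Ref. 7).

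The contribution lies in the lower bounds. The closest earlier ones known to us are stated in terms of the dimension $d$ of the master variables. An example due to Nemirovski and Nesterov (Ref. 8, Section 3.3.2) makes Kelley's method take on the order of $(2/\sqrt3)^d\log(1/\epsilon)$ steps, by unfavorable choices among tied master solutions. For multistage nested decomposition, Zhang and Sun (Ref. 9) prove an upper bound with exponent $d$ in $1/\epsilon$. They match this exponent with nonconvex problems, while their convex examples have exponent $d/2-1$. In the space of multipliers, by contrast, we find that convexity saves nothing in either the exponent or the constant.

Our examples make the procedure imitate a counter. The use of coefficients of widely separated sizes for such a purpose goes back to Klee and Minty (Ref. 10). Zhang and Sandholm (Ref. 11) use counters to prove exponential bounds for the related double oracle method, in one case without ties. The difficulty here is to realize the counter by convex functions of only $m$ prices, and in Section 4 by separable ones, while keeping every iterate far from optimal.

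Section 2 states the procedure and the upper bounds. Section 3 treats concave yields and Section 4 linear yields. Section 5 discusses the scope of the examples, and an appendix collects the duality results used.

We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector, $\|\cdot\|$ for the Euclidean norm, and $a^+=\max\{a,0\}$. For $w\in R^m$, we put $|w|=\sum_j w_j$. Vector inequalities are componentwise. The lexicographic relation $s\succ t$ means that $s\neq t$ and that $s_i>t_i$ at the first index where they differ.

## 2. The Procedure and Upper Bounds

**2.1. Statement of the Procedure.** We assume throughout the hypotheses of Theorem 2.5 of Ref. 1, which are recalled in the appendix and which hold for (2). Every subproblem is then feasible, and

$$v(y)=\min_{u\ge0}L^*(y;u). \tag{3}$$

The minimizers in (3) are precisely the optimal multiplier vectors at $y$. Given $\epsilon>0$ and $y^1\in Y$, the procedure is as follows.

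*Step (1).* Find an optimal multiplier vector $u^1$ at $y^1$. Put $k=1$.

*Step (2).* Find an optimal solution $(y^{k+1},y_0^{k+1})$ of the master problem

$$\underset{y\in Y,\ y_0}{\text{maximize}}\ y_0\quad\text{subject to}\quad y_0\le L^*(y;u^l),\qquad l=1,\dots,k. \tag{4}$$

Stop if $\max_{l\le k}v(y^l)\ge y_0^{k+1}-\epsilon$.

*Step (3).* Stop if $v(y^{k+1})\ge y_0^{k+1}-\epsilon$. Otherwise find an optimal multiplier vector $u^{k+1}$ at $y^{k+1}$, increase $k$ by one, and go to Step (2).

The *number of iterations* $N$ is the final value of $k$. It equals both the number of cuts generated and the number of master problems solved.

We say that the procedure is *forced through $M$ cuts* if its first $M-1$ master problems have unique solutions and if, for $k=1,\dots,M$, the optimal multiplier vector at $y^k$ is unique and $v(y^k)<v^*-\epsilon$. The value of (4) is never below $v^*$, so such points cannot satisfy either stopping test. Hence $N\ge M$. No other stopping test would help, since none of the first $M$ points is $\epsilon$-optimal.

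For (2), we have

$$L^*(y;u)=c\cdot u+\sum_i y_i\pi_i(u),\qquad \pi_i(u)=\max_{x\in[0,\xi]^m}\{f_i(x)-u\cdot x\}. \tag{5}$$

Say that the *marginal yields are at most* $\Gamma$ if every function $f_i(x)-\Gamma x_j$ is nonincreasing in $x_j$. In that case $\pi_i$ does not depend on $u_j$ once $u_j\ge\Gamma$. Since $c>0$, all optimal multiplier vectors then lie in $[0,\Gamma]^m$.

**2.2. Upper Bounds.**

**Theorem 2.1.** (*Upper Bounds*).

(a) Suppose that, for every $y\in Y$ in (1), the optimal multiplier vectors lie in $[0,\Gamma]^m$ and $L^*(y;\cdot)$ is $B$-Lipschitz on this cube in the maximum norm, where $\Gamma,B>0$. Then $N\le\lceil\Gamma B/\epsilon\rceil^m$.

(b) Suppose that, in (2), the optimal multiplier vectors lie in $[0,\Gamma]^m$, that $\sum_i y_i\le1$ on $Y$, and that the yields are $\sigma$-strongly concave, meaning that each $f_i+(\sigma/2)\|\cdot\|^2$ is concave. Then $N\le(1+\lceil\Gamma\sqrt{m/(2\sigma\epsilon)}\rceil)^m$.

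(c) Suppose that, in (2), $f_i(x)=d_i+\gamma^i\cdot x$ with $\gamma^i\ge0$. Then $N\le(2n+1)^m$.

**Proof.** Let $k<l\le N$. The point $(y^l,y_0^l)$ satisfies cut $k$, and the procedure did not stop at $y^l$. Therefore

$$L^*(y^l;u^k)-L^*(y^l;u^l)\ \ge\ y_0^l-v(y^l)\ >\ \epsilon. \tag{6}$$

In each case, we partition the range of every coordinate so that (6) fails when $u^k$ and $u^l$ lie in the same product cell. Then $N$ is at most the number of cells.

For (a), use $\lceil\Gamma B/\epsilon\rceil$ intervals of length at most $\epsilon/B$.

For (b), use $\{0\}$ together with a partition of $(0,\Gamma]$ into intervals of length at most $\sqrt{2\sigma\epsilon/m}$. By (5) and Theorem 6.2, $L^*(y^l;\cdot)$ has a $(1/\sigma)$-Lipschitz gradient. Its $j$th partial derivative at $u^l$ vanishes if $u_j^l>0$, and otherwise $u^k_j=u^l_j=0$. The left side of (6) is thus at most $\|u^k-u^l\|^2/(2\sigma)\le\epsilon$.

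For (c), note that $\pi_i(u)=d_i+\xi\sum_j(\gamma_j^i-u_j)^+$, so that $L^*(y^l;\cdot)$ is separable. In coordinate $j$, use the points $0,\gamma_j^1,\dots,\gamma_j^n$ and the open intervals between consecutive ones. The $j$th summand is affine on each interval, and so is constant on any interval containing its minimizer $u_j^l$. The left side of (6) is zero. $\square$

## 3. Concave Yields

This section shows that the bound of Theorem 2.1(a) is attained and that the exponent in Theorem 2.1(b) is correct. Section 3.1 isolates a sign pattern that makes the master problem count down through a grid. Sections 3.2 and 3.3 supply yields having this pattern.

**3.1. A Counting Lemma.** Let $K\ge2$ be an integer and $Z=\{0,\dots,K-1\}^m$. For $t\in Z$, put $J(t)=\{j:t_j<K-1\}$ and

$$t^{[j]}=(t_1,\dots,t_{j-1},\,t_j+1,\,0,\dots,0),\qquad j\in J(t). \tag{7}$$

When $Z$ is traversed in decreasing lexicographic order, $t^{[j]}$ is the last label before $t$ that first differs from $t$ in position $j$. The cuts of these few labels, together with the initial cut, will exclude every activity but one.

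Fix $c$ and $\xi$. Given yields $f_t$, $t\in Z$, put $\phi_t(u)=c\cdot u+\pi_t(u)$.

**Lemma 3.1.** Suppose that there are points $p(t)\ge0$, $t\in Z$, with $p(0)=0$, and a number $g>\epsilon$, such that:

(i) for every $t$, $\phi_t(0)=0$ and $p(t)$ is the only minimizer of $\phi_t$ on $u\ge0$; for $t\ne0$, the minimum is $-g$;

(ii) if $s\succ t\ne0$, then $\phi_t(p(s))\ge0$, with equality when $s=t^{[j]}$, $j\in J(t)$;

(iii) if $0\ne t\le s$, then $\phi_s(p(t))<0$.

Then there is a program (2) with $K^m+1$ activities and $Y$ the unit simplex on which, from a suitable vertex, the procedure is forced through $K^m$ cuts. Each of its yields differs by a constant from one of the $f_t$.

**Proof.** For a small $\theta>0$, put

$$\alpha_{j\tau}=\theta^{2(jK+\tau)}\quad(1\le j\le m,\ 0\le\tau\le K-1),\qquad \kappa_t=\sum_{j=1}^m\alpha_{j,t_j}.$$

For each $t\ne0$, introduce an activity with yield $f_t-\kappa_t$. Add a *good* activity with yield $f_0-\theta$ and a *starting* activity with yield $f_0-g$. Since $Y$ is the unit simplex, $L^*(y;\cdot)$ is the $y$-weighted average of the correspondingly shifted functions $\phi$.

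By (3) and (i), the vertex of the good activity has value $-\theta$, and all other vertices have value at most $-g$. If $\theta<g-\epsilon$, none of these others is $\epsilon$-optimal. Begin at the vertex of the starting activity, where the only optimal multiplier vector is $0$.

Fix $t\ne0$, and suppose that the cuts generated so far are those of $0$ and of the points $p(s)$, $s\succ t$. We claim that, for small $\theta$, vertex $t$ with $y_0=-\kappa_t$ is the only solution of (4). Its only optimal multiplier vector is $p(t)$, so the lemma follows from this claim by induction.

The proposed solution is feasible by (i) and (ii). Give the cut of $p(t^{[j]})$ the weight $\lambda_j=\alpha_{j,t_j}/\theta$ for $j\in J(t)$, and give the cut of $0$ the weight $1-\sum_j\lambda_j>0$. Adding these cuts gives

$$y_0\le\sum_a D_ay_a,$$

where the sum is over all activities and, for $s\neq0$,

$$D_s=-\kappa_s+\sum_{j\in J(t)}\lambda_j\,\phi_s\big(p(t^{[j]})\big).$$

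By (ii), $D_t=-\kappa_t$. It remains to show that every other coefficient is smaller. The coefficients of the good and starting activities are $-\theta+O(\theta^3)$ and $-g+O(\theta^3)$, whereas $D_t=O(\theta^4)$.

Now let $s\notin\{0,t\}$, let $i$ be the first index with $s_i\ne t_i$, and put $\omega=\alpha_{i,t_i}/\theta$. For $j<i$ in $J(t)$, we have $t^{[j]}=s^{[j]}$, so the $j$th term of the sum defining $D_s$ vanishes by (ii). For $j>i$, all $\alpha_{j\tau}$ and $\lambda_j$ are at most $\theta^2\omega$. Consequently,

$$D_s-D_t=-\alpha_{i,s_i}+\omega\,\phi_s\big(p(t^{[i]})\big)+O(\theta\omega), \tag{8}$$

where the middle term is omitted if $i\notin J(t)$.

If $s_i>t_i$, then $i\in J(t)$ and $0\ne t^{[i]}\le s$. By (iii), the middle term is $\omega$ times a negative number independent of $\theta$. If $s_i<t_i$, then $\alpha_{i,s_i}\ge\omega/\theta$, and the first term dominates. In both cases (8) is negative for small $\theta$. There are finitely many pairs $(s,t)$, so one $\theta$ serves for all. $\square$

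**3.2. The Exact Worst Case.** Yields will be obtained from prescribed cuts by conjugation. Take $c=e$, $\xi=2$, a cube $U=[0,\Gamma_0]^m$, and $\sigma_0\ge0$. Let $h$ be the maximum of finitely many affine functions with gradients in $[-1,1]^m$, and define

$$f(x)=\min_{w\in U}\{h(w)+w\cdot(x-e)\}-\tfrac{\sigma_0}{2}\|x-e\|^2. \tag{9}$$

The first term is concave and piecewise linear, and the marginal yields are at most $\Gamma_0+\sigma_0$. With $\zeta=e-x$, the corresponding function $\phi$ is

$$\phi(u)=\max_{\zeta\in[-1,1]^m}\ \min_{w\in U}\Big\{h(w)+\zeta\cdot(u-w)-\tfrac{\sigma_0}{2}\|\zeta\|^2\Big\}. \tag{10}$$

If $\sigma_0=0$, then $\phi=h$ on $U$. Indeed, the choice $w=u$ gives $\phi(u)\le h(u)$, and a subgradient $\zeta$ of $h$ at $u$ gives the reverse inequality.

We also need a change of units. For $\rho,\beta>0$, the substitution

$$f_i(x)\to\rho f_i(x/\beta),\qquad c\to\beta c,\qquad\xi\to\beta\xi \tag{11}$$

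replaces $L^*(y;u)$ by $\rho L^*(y;\beta u/\rho)$. It multiplies values by $\rho$, multipliers and marginal yields by $\rho/\beta$, the Lipschitz constant of $L^*(y;\cdot)$ by $\beta$, and the modulus of strong concavity by $\rho/\beta^2$. The points $y^k$ are unchanged.

**Theorem 3.1.** (*Exact Worst Case*). Let $m\ge1$, $\Gamma,B>0$, $0<\epsilon<\Gamma B$, and $K=\lceil\Gamma B/\epsilon\rceil$. There is a program (2) satisfying the hypotheses of Theorem 2.1(a) on which, from a suitable starting point, the procedure is forced through $K^m$ cuts. It has $K^m+1$ activities and piecewise-linear concave yields, and $Y$ is the unit simplex. In particular, $N=\lceil\Gamma B/\epsilon\rceil^m$.

**Proof.** Use (9) with $\sigma_0=0$, $\Gamma_0=K-1$, and the functions $h_0(w)=\max_jw_j$ and

$$h_t(w)=\max\Big\{-\frac1{|t|}\sum_{j:\,t_j>0}w_j,\ \ \max_j\,(w_j-t_j-1)\Big\},\qquad t\ne0. \tag{12}$$

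Then $\phi_t=h_t$ on $U$, and all minimizers of $\phi_t$ on $u\geq 0$ lie in $U$. We verify (i)–(iii) with $p(t)=t$ and $g=1$.

Condition (i) is clear for $t=0$. For $t\ne0$, we have $h_t(0)=0$ and $h_t(t)=-1$. If $w\ge0$ and $h_t(w)\le-1$, then the second term of (12) gives $w\le t$, and the first then gives $w=t$. This proves (i).

If $s\succ t$, the second term is nonnegative at $w=s$. At $w=t^{[j]}$ it is zero, and the first term is nonpositive. This proves (ii). If $0\ne t\le s$, both terms of $h_s(t)$ are negative, which proves (iii).

Each affine piece of each $h_t$ is $1$-Lipschitz in the maximum norm. Hence so is $L^*(y;\cdot)$ on $U$, for every $y$ in the simplex. Put $\beta=B$ and $\rho=\Gamma B/(K-1)$, and note that $\epsilon/\rho<1$. Apply Lemma 3.1 with tolerance $\epsilon/\rho$, and then apply (11). The last assertion follows from Theorem 2.1(a). $\square$

**3.3. Strongly Concave Yields.** Curvature of the yields makes the cuts smooth in $u$. It halves the exponent, but no more.

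**Theorem 3.2.** (*Strongly Concave Yields*). Let $m\ge1$ and $\Gamma,\sigma,\epsilon>0$, and suppose that $K=\lfloor\Gamma/(4\sqrt{\sigma\epsilon})\rfloor\ge2$. There is a program (2) with $\sigma$-strongly concave yields, marginal yields at most $\Gamma$, and $Y$ the unit simplex in $R^{K^m+1}$ on which, from a suitable starting point, the procedure is forced through $K^m$ cuts.

**Proof.** Use (9) with $\sigma_0=1/2$ and $\Gamma_0=2K-1$, so that the marginal yields are at most $2K$. The effect is to smooth $h$ in the manner of Moreau (Ref. 12). Put $p(0)=0$ and $h_0(w)=\max_jw_j$. For $t\ne0$, put $p(t)=Ke+t$ and

$$h_t(w)=\max\Big\{\mu_t\Big(1-\frac{|w|}{|p(t)|}\Big),\ \ \max_j\,\big(w_j-p_j(t)\big)\Big\},$$

where $\mu_t\in[3/4,1]$ solves

$$\mu-\frac{m\mu^2}{4|p(t)|^2}=\frac34 .$$

A root exists by the intermediate value theorem, since $|p(t)|\ge m$. On the nonnegative orthant, each $h_t$ is nonnegative and vanishes only at $p(t)$.

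Let $\tilde\phi_t$ be the function (10) belonging to $h_t$. If $A$ is an affine piece of $h_t$ and $0\le\eta\le1$, then $h_t\ge\eta A$ on $U$. Taking $\zeta=\eta\nabla A$ gives the first inequality below. Fixing $w\in U$ and maximizing over $\zeta$ gives the second:

$$\eta A(u)-\tfrac14\eta^2\|\nabla A\|^2\ \le\ \tilde\phi_t(u)\ \le\ h_t(w)+\|u-w\|^2. \tag{13}$$

Thus $\tilde\phi_t(p(t))=0$. At any other $u\ge0$, some piece is positive, and a small $\eta$ shows that $\tilde\phi_t(u)>0$.

Let $t\ne0$. At $u=0$, use (13) with the first piece, $\eta=1$, and $w=\mu_te/(2|p(t)|)$. Both bounds equal $3/4$, so $\tilde\phi_t(0)=3/4$.

If $s\succ t$, some piece $w_j-p_j(t)$ is at least $1$ at $p(s)$. Hence $\tilde\phi_t(p(s))\ge3/4$. For $s=t^{[j]}$, take $w=p(s)-e_j/2$. Then $|w|\ge mK\ge|p(t)|/2$, so $h_t(w)=1/2$ and $\tilde\phi_t(p(s))\le3/4$.

Finally, if $0\ne t\le s$, then $p(t)\le p(s)$ and $|p(t)|\ge|p(s)|/2$. Hence $\tilde\phi_s(p(t))\le h_s(p(t))\le1/2$.

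After $3/4$ is subtracted from each $f_t$ with $t\ne0$, conditions (i)–(iii) therefore hold with $g=3/4$. Put $\rho=\Gamma^2/(8K^2\sigma)$ and $\beta=2K\rho/\Gamma$. By the choice of $K$, we have $\epsilon/\rho\le1/2<g$. Apply Lemma 3.1 with tolerance $\epsilon/\rho$, and then (11). The bound on the marginal yields becomes $2K\rho/\beta=\Gamma$, and the modulus becomes $\rho/(2\beta^2)=\sigma$. $\square$

## 4. Linear Yields

The preceding examples spend one activity on each cut, and their yields are nonlinear. We now remove both features. The yields will have the form used in the experiments of Ref. 1, and fewer than $2mK$ activities will produce more than $K^m$ cuts.

**Theorem 4.1.** (*Linear Yields*). For all integers $m\ge1$ and $K\ge2$, there is a program (2) with

$$n=(2m-1)K-m+2,\qquad \xi=1,\qquad 0<c\le e,\qquad Y=\Big\{y\ge0:\sum_i y_i\le8Km\Big\},$$

and with yields $f_i(x)=d_i+\gamma^i\cdot x$, where $1\le d_i\le2$ and $\gamma^i\in\{0,1,\dots,6K\}^m$, that has the following property. From a suitable starting point and for every $0<\epsilon<4K$, the procedure is forced through

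$$N=1+K+K^2+\dots+K^m$$

cuts, and then stops. Every coefficient is a rational number with $O(mK\log(mK))$ binary digits.

The program is described in Section 4.1, and the theorem is proved in Section 4.2.

**4.1. Construction.** Put

$$H=4K,\qquad b=8Km,\qquad \theta=\frac1{16Km},\qquad c_1=1,\qquad c_j=\frac1{3m}\quad(j\ge2).$$

Let $T$ be the set of $t\in\{0,\dots,K\}^m$ whose nonzero components precede all of its zero components. It has $1+K+\dots+K^m$ elements. The *depth* $\delta$ of $t$ is the number of its nonzero components. Define

$$z_j(t)=\begin{cases}H+2t_j,& j<\delta,\\ H+2t_j-1,& j=\delta,\\ 0,& j>\delta,\end{cases}\qquad\qquad \bar z=z(K,\dots,K).$$

Then $0\le z(t)\le\bar z\le6Ke$, and

$$4K+1\le c\cdot z(t)<8K,\qquad t\ne0. \tag{14}$$

It is convenient to measure prices downward from $\bar z$ by writing $u=\bar z-z$ with $z\le\bar z$. The procedure will generate $z=0$ and then all other $z(t)$, in decreasing lexicographic order of $t$. One may regard $T$ as a tree in which every node other than the root is visited just after its descendants.

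Each activity $a$ is specified by a function $\psi_a$ and a cost $\kappa_a$, given in Table 2. There,

$$\alpha_{j\tau}=\theta^{jK+\tau}\quad(1\le j\le m,\ 0\le\tau\le K-1),\qquad \alpha_{jK}=0,\qquad\alpha_{m+1,0}=0 .$$

**Table 2.** The activities.

| Activity | Range | $\psi_a(z)$ | $\kappa_a$ |
|---|---|---|---|
| $P_{j\tau}$ | $1\le j<m,\ 1\le\tau<K$ | $(z_j-H-2\tau)^+$ | $\alpha_{j\tau}$ |
| $Q_{j\tau}$ | $1\le j\le m,\ 1\le\tau\le K,\ (j,\tau)\ne(m,K)$ | $(z_j-H-2\tau+1)^++\sum_{i>j}z_i^+$ | $2\alpha_{j\tau}+(H+2)\alpha_{j+1,0}$ |
| $S$ | | $\sum_i z_i^+$ | $1$ |
| $I$ | | $0$ | $0$ |

Put $d_a=2-\kappa_a$. If $\psi_a$ contains a term $(z_j-r)^+$, put $\gamma^a_j=\bar z_j-r$; otherwise put $\gamma_j^a=0$. The data then have the sizes stated in Theorem 4.1, and $\pi_a(\bar z-z)=d_a+\psi_a(z)$. By (5),

$$L^*(y;\bar z-z)=c\cdot\bar z+\sum_a(2-\kappa_a)y_a+\Phi(y,z),\qquad \Phi(y,z)=\sum_ay_a\psi_a(z)-c\cdot z. \tag{15}$$

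Note that $\Phi(y,0)=0$.

Next we describe the intended master solutions. Fix $t\ne0$ in $T$, of depth $\delta$. In this section, let

$$J(t)=\{j\le\min(\delta+1,m):t_j<K\}.$$

For $j\in J(t)$, the label $t^{[j]}$ given by the formula in (7) belongs to $T$. Put

$$q^j=z(t^{[j]})=(H+2t_1,\dots,H+2t_{j-1},\,H+2t_j+1,\,0,\dots,0),\qquad W_j=c\cdot q^j.$$

For $k\in J(t)$, direct substitution gives

$$\begin{array}{c|ccc} & k<j & k=j & k>j\\ \hline \psi_{P_{j\tau}}(q^k) & 0 & (2t_j-2\tau+1)^+ & (2t_j-2\tau)^+\\ \psi_{Q_{j\tau}}(q^k) & 0 & (2t_j-2\tau+2)^+ & (2t_j-2\tau+1)^++\sum_{i>j}q^k_i \end{array} \tag{16}$$

The *basic activities* for $t$ are those among $P_{1,t_1},\dots,P_{\delta,t_\delta}$ and $Q_{\delta,t_\delta}$ that occur in Table 2. Define a plan $y(t)$ by giving them the following levels.

- For $j<\delta$ with $t_j<K$, run $P_{j,t_j}$ at level $W_j$.
- If $\delta<m$, run $Q_{\delta,t_\delta}$ at level $\nu=W_{\delta+1}/(H+2)$. If also $t_\delta<K$, run $P_{\delta,t_\delta}$ at level $W_\delta-2\nu$.
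- If $\delta=m$ and $t_m<K$, run $Q_{m,t_m}$ at level $W_m/2$.

When $\delta<m$, we have $q_1^{\delta+1}\ge H+2$ and $q_{\delta+1}^{\delta+1}=H+1$. Together with (14), this gives $1<\nu<2$. Every basic level thus exceeds $1$, and the basic levels total less than $b$. The plan gives the remainder of $b$ to $I$ and nothing to the other activities.

By (16), $\psi_{P_{j,t_j}}$ equals $1$ at $q^j$ and $0$ at the other $q^k$. Likewise, $\psi_{Q_{\delta,t_\delta}}$ equals $2$ at $q^\delta$, equals $H+2$ at $q^{\delta+1}$, and vanishes at the other $q^k$. It follows that the equations

$$\Phi(y,q^k)=0,\qquad k\in J(t), \tag{17}$$

form a nonsingular triangular system in the basic levels, and that the levels listed above are its solution.

**4.2. The Course of the Procedure.** Three lemmas establish, in turn, the multiplier generated by $y(t)$, the feasibility of $y(t)$ in the master problem, and its optimality.

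**Lemma 4.1.** The only minimizer of $\Phi(y(t),\cdot)$ on $z\le\bar z$ is $z(t)$, and the minimum is $-c\cdot z(t)$.

**Proof.** The function is convex and separable. No basic activity has a breakpoint in coordinate $j$ below $z_j(t)$, so the $j$th summand equals $-c_jz_j$ up to that point. Either $z_j(t)=\bar z_j$, or some basic activity has a breakpoint at $z_j(t)$. That activity is $P_{j,t_j}$ if $j<\delta$ and $Q_{\delta,t_\delta}$ if $j\ge\delta$. Its level exceeds $1\ge c_j$, so the slope to the right of $z_j(t)$ is positive. $\square$

**Lemma 4.2.** If $s\in T$ and $s\succ t$, then $\Phi(y(t),z(s))\ge0$.

**Proof.** Let $j$ be the first index with $s_j\ne t_j$. Then $t_j<K$. Since $s_j>0$, all of $t_1,\dots,t_{j-1}$ are nonzero, and so $j\in J(t)$. If $s=t^{[j]}$, use (17). Suppose otherwise, and write $z=z(s)$.

If $j=\delta+1$, then $z\ge q^j$, with equality in the first $\delta$ coordinates. Hence

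$$\Phi(y(t),z)=\Phi(y(t),q^j)+\sum_{i>\delta}(\nu-c_i)(z_i-q_i^j)\ge0.$$

Let $j\le\delta$. Since $s\neq t^{[j]}$, either $s_j\ge t_j+2$ or the depth of $s$ exceeds $j$. In both cases $z_j\ge H+2t_j+2$. By (14), it suffices to show that $\sum_ay_a(t)\psi_a(z)\ge8K$.

If $j<\delta$, the activity $P_{j,t_j}$ contributes at least $2W_j>8K$. If $j=\delta<m$, the activities $P_{j,t_j}$ and $Q_{j,t_j}$ together contribute at least

$$2(W_j-2\nu)+3\nu=2W_j-\nu>8K .$$

If $j=\delta=m$, then necessarily $s_m\ge t_m+2$, so that $z_m\ge H+2t_m+3$. The activity $Q_{m,t_m}$ contributes at least $4(W_m/2)>8K$. $\square$

**Lemma 4.3.** Put $\lambda_k=\alpha_{k,t_k}$ for $k\in J(t)$, and

$$R_a=\kappa_a-\sum_{k\in J(t)}\lambda_k\psi_a(q^k).$$

Then $R_a=0$ if $a$ is basic or $a=I$, and $R_a>0$ otherwise.

**Proof.** The $\lambda_k$ are distinct positive powers of $\theta$, and $0\le\psi_a(q^k)\le6Km$. For any integer $l\ge0$, therefore,

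$$\sum_{k:\ \lambda_k<\theta^l}\lambda_k\psi_a(q^k)\le 12Km\,\theta^{l+1}<\theta^l. \tag{18}$$

Taking $l=0$ gives $R_S>0$. Plainly $R_I=0$. Now let $a$ be $P_{j\tau}$ or $Q_{j\tau}$. By (16), only the terms with $k\ge j$ contribute.

*Case 1: $\tau<t_j$.* Here $\tau<K$ and $\kappa_a\ge\theta^{jK+\tau}$. Every $\lambda_k$ with $k\ge j$ is smaller than this power, so $R_a>0$ by (18).

*Case 2: $\tau\ge t_j$ and $a=P_{j\tau}$.* By (16), the sum equals $\alpha_{j\tau}$ if $\tau=t_j$, in which case $a$ is basic. It equals zero if $\tau>t_j$. Since $\kappa_a=\alpha_{j\tau}>0$, the assertion follows.

*Case 3: $\tau\ge t_j$ and $a=Q_{j\tau}$.* The contribution of $k=j$ is $2\alpha_{j\tau}$ if $\tau=t_j$, and zero if $\tau>t_j$. This remains true when $t_j=K$, because $\alpha_{jK}=0$. If $j=m$, there are no other terms and $\kappa_a=2\alpha_{m\tau}>0$, so the assertion follows.

If $j<m$, let $E$ be the contribution of the terms with $k>j$. It must be compared with $(H+2)\alpha_{j+1,0}$, which is positive.

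- If $j>\delta$, then $E=0$.
- If $j<\delta$, then $t_{j+1}\ge1$, and (18) gives $E<\alpha_{j+1,0}$.
- If $j=\delta$, the only such term has $k=\delta+1$. By (16), $E=(H+2)\alpha_{j+1,0}$ when $\tau=t_j$, and $E=(H+1)\alpha_{j+1,0}$ when $\tau>t_j$.

Thus $R_a=0$ for $Q_{\delta,t_\delta}$, and $R_a>0$ for the others. $\square$

**Proof of Theorem 4.1.** Put $\bar v=c\cdot\bar z+2b$. Let $y^*$ run $S$ at level $1$ and $I$ at level $b-1$. Then $\Phi(y^*,z)=\sum_j(z_j^+-c_jz_j)\ge0$, so that $v^*\ge v(y^*)=\bar v-1$.

Start from the plan that gives all of $b$ to $S$. The only minimizer of $\Phi$ is then $z=0$, and the value of the plan is $\bar v-b$. By Lemma 4.1 and (14), $v(y(t))\le\bar v-4K-1$. The starting plan and all the plans $y(t)$ are therefore at least $4K$ below the optimum.

Suppose that the cuts generated so far are those of $z=0$ and of the points $z(s)$, $s\succ t$, where $t\neq0$. Give the cut of $q^k$ the weight $\lambda_k$, and the cut of $0$ the weight $1-\sum_k\lambda_k>0$. By (15) and Lemma 4.3, every feasible solution of (4) satisfies

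$$y_0\ \le\ c\cdot\bar z+2\sum_ay_a-\sum_aR_ay_a-\sum_k\lambda_kW_k\ \le\ \bar v-\sum_k\lambda_kW_k. \tag{19}$$

By Lemma 4.2, the plan $y(t)$ is feasible with $y_0=\bar v-\sum_a\kappa_ay_a(t)$. By (17) and Lemma 4.3, it gives equality throughout (19).

Conversely, equality requires that $\sum_ay_a=b$, that only $I$ and the basic activities be used, and that all cuts of positive weight be tight. The last condition implies (17). Hence $y(t)$ is the only optimal plan. By Lemma 4.1, it generates the cut of $z(t)$. By induction, the procedure is forced through one cut for each element of $T$.

The last of these cuts belongs to $z=(H+1)e_1$, where every $\psi_a$ other than $\psi_S$ vanishes. Combining it with the cut of $0$, with weights $1/(H+1)$ and $H/(H+1)$, gives

$$y_0\le c\cdot\bar z+2\sum_ay_a-\sum_{a\ne S}\kappa_ay_a-1\le\bar v-1 .$$

Equality requires that all of $b$ go to $S$ and $I$ and that both cuts be tight, which means that $y=y^*$. The next master solution is thus $y^*$, with $y_0=v(y^*)$, and the procedure stops. $\square$

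**4.3. Dependence on Problem Size.** Call a program with linear yields *normalized* if $\xi=1$, $0\le\gamma^i\le e$, $0<c\le e$, and $\sum_iy_i\le1$ on $Y$. Let $N(m,n,\epsilon)$ be the greatest number of iterations over all runs on normalized programs with $m$ factors and at most $n$ activities. The number of constraints defining $Y$ is unrestricted.

**Corollary 4.1.** For all $m,n\ge1$ and $\epsilon>0$,

$$\Big\lfloor\min\Big\{\frac n{2m},\ \frac1{13m\epsilon}\Big\}\Big\rfloor^m\ \le\ N(m,n,\epsilon)\ \le\ \min\Big\{2n+1,\ \Big\lceil\frac m\epsilon\Big\rceil\Big\}^m .$$

Thus, for fixed $m$ and $\epsilon\le1$, the worst case has order $\min\{n,1/\epsilon\}^m$.

**Proof.** In a normalized program, the slopes of $L^*(y;\cdot)$ in each coordinate lie in $[-1,1]$. Theorem 2.1(a) applies with $\Gamma=1$ and $B=m$, and Theorem 2.1(c) completes the upper bound.

Let $K$ be the integer part on the left. There is nothing to prove unless $K\ge2$. The program of Theorem 4.1 then has fewer than $2mK\le n$ activities. Normalize it by dividing $y$, $b$, and $c$ by $8Km$ and the yields by $6K$. The threshold $4K$ becomes $1/(12Km)$, which exceeds $\epsilon$. $\square$

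**Remark 4.1.** For $K=2$, Theorem 4.1 gives $3m$ activities and $2^{m+1}-1$ iterations. This can be compared with Table 1 of Ref. 1, whose random problems had eight resource constraints. For $m=4$ and $n=12$, that table reports 4 or 5 iterations, and the present example takes 31. For $m=6$ and $n=18$, it reports 5 to 11, and the present example takes 127.

## 5. Discussion

The first subsection shows that two standard modifications of the procedure leave the lower bounds intact. The second describes the limits of the examples.

**5.1. Selecting and Dropping Cuts.** Every cut in the examples comes from a unique optimal multiplier vector. A rule that chooses among optimal multipliers, such as that of Magnanti and Wong (Ref. 13), therefore has no effect.

Nor does it help to delete cuts that are slack at the current master solution, a possibility raised in Section 2.4 of Ref. 1 and studied by Hogan (Ref. 14). In either construction, let $t'\neq0$ be the label that follows $t$, and let $i$ be the first index at which they differ. Then

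$$J(t')=\{j\in J(t):j<i\}\cup\{i\},\qquad t'^{[j]}=t^{[j]}\ \ (j<i),\qquad t'^{[i]}=t .$$

Each cut used to prove uniqueness at $t'$ was thus either tight at $t$ or has just been generated. None of them is deleted, and the same sequence of cuts is forced.

**5.2. Scope of the Examples.** The difficulty lies in the procedure rather than in the programs. In Section 4, the first and last cuts alone determine the optimum. With linear yields, moreover, $L^*$ separates by factors, so that one can keep a separate family of cuts for each factor in the manner of Ref. 7. By the argument for Theorem 2.1(c), each new multiplier vector must then enter a new cell in at least one coordinate, and at most $m(2n+1)$ iterations occur. Our lower bounds concern the master problem (4). They make no claim about such disaggregated masters or about stabilized ones.

The number of activities grows as $\epsilon$ decreases in all three lower bounds. For linear yields this is unavoidable, by Theorem 2.1(c). The dependence on $\epsilon$ for nonlinear yields with $n$ fixed is not addressed here.

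Finally, uniqueness of the master solutions is secured by very small differences among the yields. With $\theta=0$, the same sequences of cuts remain valid runs of the procedure, because each of their master solutions attains the bound given by the first cut. They then depend on how ties are broken. The results are therefore compatible with good behavior on random data, such as Geoffrion observed. They show that this behavior cannot be deduced from concavity, from linearity of the yields, or from the use of most violated cuts.

## 6. Appendix: Duality Results Used

The hypotheses of Theorem 2.5 of Ref. 1 are the following. The sets $X$ and $Y$ are nonempty and compact, and $X$ is convex. The functions $f$ and $G$ are continuous, and are concave in $x$. For every $y\in Y$, the subproblem is feasible and has an optimal multiplier vector. The sets of such vectors are locally uniformly bounded in $y$.

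In (2), the point $x=0$ satisfies the factor constraints strictly. Optimal multiplier vectors therefore exist by Slater's condition, and Lemma 2.1 of Ref. 1 gives their local uniform boundedness.

**Theorem 6.1.** If a concave program has an optimal solution and an optimal multiplier vector, then its optimal value equals that of its Lagrangian dual, and its optimal multiplier vectors are exactly the optimal solutions of the dual. In particular, (3) holds.

**Proof.** See Theorems 5.2 and 5.4 of Ref. 1.

**Theorem 6.2.** If $f$ is continuous and $\sigma$-strongly concave on a nonempty compact convex set $C$, then $u\mapsto\max_{x\in C}\{f(x)-u\cdot x\}$ is differentiable on $R^m$, and its gradient is $(1/\sigma)$-Lipschitz.

**Proof.** See Theorem 1 of Ref. 15.
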